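# UNCAPACITATED LOCATION REDUCES TO ROUTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a location-routing problem we choose facilities in a metric space and pay for a network that connects the clients to them. We study all such problems in which facilities are uncapacitated and the feasible networks satisfy three closure conditions. Examples include the $k$-median problem, buy-at-bulk and survivable network design, vehicle routing, and routing under any monotone subadditive edge cost. Suppose that the best network for a *given* set of facilities can be $\alpha$-approximated in polynomial time in every metric. Using this algorithm as a black box, we compute an ordering of the sites in which every prefix is within a factor $O(\alpha)$ of the best set of its size. We also select facilities within a factor $O(\alpha)$ of optimal when they have opening costs, and within an expected factor $O(\alpha^2)$ under a matroid constraint. Building the final network loses one further factor of $\alpha$. Hence a constant-competitive ordering exists for every objective in the class. We also obtain what are, to our knowledge, the first constant-factor approximations for buy-at-bulk facility location and buy-at-bulk $k$-median. The matroid result rests on a nonconstructive structure theorem: every objective in the class equals, to within absolute constant factors, the total mass of the balls that the facilities miss, for some fixed weighted family of balls.

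**Key words.** approximation algorithms, online median, facility location, location routing, buy-at-bulk network design, cooperative caching

**AMS subject classifications.** 68W25, 68W27, 90B80

## 1. Introduction.

Suppose that a distributor plans to open warehouses in a region, one at a time, and will never relocate one. If each customer were supplied by a separate trip, the operating cost would be a weighted sum of distances to the nearest warehouse. This is the setting of the *online median problem*. Mettu and Plaxton [22] proved that the sites can then be ordered so that, for every $k$, the first $k$ of them are within a constant factor of the best $k$.

In practice customers share the means of delivery. One truck visits many of them, and one pipe of twice the capacity costs less than two pipes. The cost of a set of warehouses is then the optimum of a network design problem, which is usually $\mathcal{NP}$-hard even when the warehouses are given. No part of that cost belongs to a particular customer, and moving one warehouse may change the entire network. Location problems of this kind have been studied one model at a time. For buy-at-bulk networks, constant-factor algorithms with given facilities have been known since 2001, but we know of no earlier constant-factor algorithm that also chooses the facilities.

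In this paper we show that, for a broad class of models with uncapacitated facilities, choosing the facilities reduces to designing networks for given facilities. The reduction asks one question about each ball of the metric space: what would it cost to serve the clients in this ball if facilities were available everywhere on its boundary? For the median objective, the answer is the quantity that Mettu and Plaxton call the *value* of the ball. We prove that approximate answers to these questions suffice to place facilities for every objective in the class.

### 1.1. Problem definitions.

Let $(U,d)$ be a metric space with at least two and finitely many points, scaled so that nonzero distances are at least $1$, and let $\Delta$ be its diameter. Facilities may be opened at a nonempty set $S\subseteq U$ of *sites*. A *configuration* is a nonempty subset of $S$.

We add a sink $\bot$, which stands for the open facilities. An *edge* is a pair of distinct elements of $U\cup\{\bot\}$. A *network* $N$ assigns to each edge $e$ a rate $N(e)\ge0$, its cost per unit length. For $W\subseteq U$, the network $N/W$ is obtained by identifying every point outside $W$ with $\bot$, deleting loops, and adding the rates of parallel edges.

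A *service model* is a relation "$N$ serves $A$" between networks and subsets of $U$, such that some network serves $U$ and the following conditions hold.

- **(S1)** If $N$ serves $A$, then $N$ serves every subset of $A$.
- **(S2)** If $N$ serves $A$ and $N'$ serves $A'$, then $N+N'$ serves $A\cup A'$.
- **(S3)** If $N$ serves $A$ and $A\subseteq W$, then $N/W$ serves $A$.

The *routing problem* of the model is as follows: given a pseudometric $d'$ on $U\cup\{\bot\}$, find a network that serves $U$ and minimizes $\sum_e N(e)d'(e)$. We assume that such minima are attained, for $U$ and for its subsets. An *$\alpha$-router* is a deterministic polynomial-time $\alpha$-approximation algorithm for the routing problem that works for every $d'$. Numerical data are rational. A randomized router can be used instead by repeating each call and keeping the cheapest answer; our bounds then hold, up to constants, outside an event of exponentially small probability.

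A *potential* is a function $D:U\to\mathbb R_{\ge0}$ with $|D(u)-D(v)|\le d(u,v)$ for all $u$ and $v$. It defines the pseudometric

$$d_D(u,\bot)=D(u),\qquad d_D(u,v)=\min\{d(u,v),\,D(u)+D(v)\}.$$

Let $\mathit{cost}(D,A)$ be the least value of $\sum_eN(e)d_D(e)$ over networks $N$ that serve $A$, and let $\mathit{cost}(D)=\mathit{cost}(D,U)$. For a configuration $X$, put $D_X=d(\cdot,X)$ and $\mathit{cost}(X)=\mathit{cost}(D_X)$. Thus $\mathit{cost}(X)$ is the cost of an optimal network after the points of $X$ are merged into the sink.

We consider three problems.

- In *facility location*, each site $x$ has an opening cost $f(x)\ge0$. We minimize $f(X)+\mathit{cost}(X)$, where $f(X)=\sum_{x\in X}f(x)$.
- In *online placement*, we order the sites. The ordering is *$c$-competitive* if, for every $k$, the cost of its first $k$ sites is at most $c$ times that of any $k$ sites. This includes the problem of placing a known number $k$ of facilities.
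- In *matroid location*, we minimize $f(X)+\mathit{cost}(X)$ over configurations that are independent in a matroid of positive rank on $S$, given by an independence oracle.

Here are some service models. In each case (S1) and (S2) are immediate, and (S3) follows by taking the images of the paths or tours in $N/W$.

(i) *Subadditive routing.* Let $h$ be a monotone subadditive function on subsets of $U$, with $h(\emptyset)=0$. Each point of $A$ needs a path to $\bot$, and $N(e)$ must be at least $h$ of the set of points whose paths use $e$. Given demands $w$, the choice $h(A)=w(A)$ is the median objective. The choice $h(A)=g(w(A))$, with $g$ concave and nondecreasing and $g(0)=0$, is *buy-at-bulk* design, which has an $O(1)$-router [10, 13].

(ii) *Survivable networks.* Rates are integral edge multiplicities, and each point of $A$ needs a prescribed number of edge-disjoint paths to $\bot$. There is a $2$-router [17].

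(iii) *Vehicle routing.* The network is a sum of closed walks through $\bot$. Each client in $A$ is assigned to a walk that visits it, and no walk is assigned more than a given number of clients. There is an $O(1)$-router [14]. (A walk may leave one facility and end at another. Requiring it to return at most doubles the cost.)

(iv) *Inventory routing with time windows.* The network is a sum of integral networks, one for each of $T$ days. Each client in $A$ must be connected to $\bot$ on some day of its own interval of days. An approximation ratio of $O(\log\log T)$ is known [4].

### 1.2. Previous work.

Mettu and Plaxton [22] introduced the online median problem, the value of a ball, and the hierarchically greedy algorithm. Chrobak, Kenyon, Noga, and Young [6] and Lin, Nagarajan, Rajaraman, and Williamson [21] obtained smaller ratios by nesting solutions computed for individual values of $k$. That method needs an algorithm for fixed $k$ to begin with. Dupré la Tour and Saulpic [7] simplified the greedy algorithm.

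For the median objective, the known constants are far smaller than ours. A ratio of $1+2/e+\varepsilon$ has been announced for the $k$-median problem [24]. The matroid median problem, introduced in [19], has a $7.081$-approximation [20]. It contains cooperative caching, which was solved for ultrametrics in [18] and approximated in general metrics in [2]; see [8] for a recent improvement. All of these algorithms use the fact that the objective is a sum over clients.

For buy-at-bulk facility location with $n$ clients, Meyerson, Munagala, and Plotkin [23] gave an $O(\log n)$-approximation. Ravi and Sinha [25] gave a constant ratio for one cable type, and a ratio linear in the number of cable types in general. For vehicle routing, constant ratios are known with opening costs [16] and with $k$ depots [11]. The analyses in [11, 16, 25] use lower bounds specific to their models. We are not aware of an earlier black-box reduction from location to routing.

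### 1.3. Contributions.

Fix any service model with an $\alpha$-router. We give polynomial-time algorithms with the following guarantees.

1. For facility location, the output $Z$ satisfies $f(Z)+\mathit{cost}(Z)\le f(X)+O(\alpha)\,\mathit{cost}(X)$ for every configuration $X$ (Theorem 2.1).
2. For online placement, the ordering is $O(\alpha)$-competitive (Theorem 3.1).
3. For matroid location, the expected approximation ratio is $O(\alpha^2)$ (Theorem 5.1).

These bounds compare the optimal networks of two configurations. To output a network as well, we run the router on the chosen configuration, which multiplies each ratio by at most $\alpha$.

It follows that all three problems have constant ratios, networks included, for buy-at-bulk design, survivable networks, and vehicle routing. For inventory routing with time windows, the first two have ratio $O((\log\log T)^2)$, networks included. If running time is ignored, we may take $\alpha=1$. Every service model therefore has an ordering whose competitive ratio is an absolute constant.

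Our fourth result concerns the objective itself. For every service model there is a weighted family of balls such that, for all $X$ simultaneously, $\mathit{cost}(X)$ is within absolute constant factors of the total mass of the balls that $X$ misses (Theorem 4.1). Thus a cost defined by arbitrary sharing among clients is approximately additive. We do not know how to compute this family efficiently, and we use it only in the analysis of the matroid algorithm.

Several ingredients come from earlier work. The algorithm of section 3 and its matching argument are those of [22], modified to tolerate arbitrary ball values. The first two steps of the algorithm of section 2 are also from [22]; for the median objective, a guarantee that preserves opening costs was derived from that algorithm in [1]. The rounding in section 5 uses standard methods, which we credit there. The new ingredients are the bounds on network cost in terms of balls (section 2.3), the choice of facilities by regret (section 2.1), and the structure theorem.

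### 1.4. Outline.

Section 2 treats facility location and proves two inequalities on which the later sections depend. Section 3 treats online placement. Section 4 proves the structure theorem, and section 5 applies it to matroid constraints and cooperative caching. Section 6 lists some limitations and open questions.

## 2. Facility location.

We use the following terms here and in the later sections.

(i) A *ball* is a pair $B=(x,r)$ with $x\in U$ and $r\ge0$. Its points are those at distance *less than* $r$ from $x$. It is *covered* by $X$ if it contains a point of $X$, and *uncovered* otherwise.

(ii) The *cone* of $B=(x,r)$ is the potential $C_B(u)=\max\{0,r-d(x,u)\}$.

(iii) Let $r_{\max}$ be the least power of two that exceeds $\Delta$. A *standard radius* is a power of two between $1/16$ and $r_{\max}$. A *standard ball* has a site as its center and a standard radius.

(iv) A ball $(x,r)$ *dominates* $(y,s)$ if $d(x,y)+s\le r$. In that case the cone of $(x,r)$ is pointwise at least the cone of $(y,s)$.

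(v) We run the router on $d_{C_B}$ for every standard ball $B$. We let $\mathit{value}(B)$ be the largest cost returned for a standard ball that $B$ dominates. A ball of radius $0$ has value $0$.

(vi) For a configuration $Z$ and a site $x\notin Z$, let $\mathit{isolated}(x,Z)=(x,s)$, where $s$ is the largest standard radius with $15s\le d(x,Z)$. Then $d(x,Z)<30s$. For $x\in Z$, let $\mathit{isolated}(x,Z)=(x,0)$.

Since $\mathit{cost}(D)$ is monotone in $D$, every standard ball satisfies

$$\mathit{cost}(C_B)\le \mathit{value}(B)\le\alpha\cdot \mathit{cost}(C_B).\tag{1}$$

Values are monotone under domination. Computing them takes $O(|S|(1+\log\Delta))$ calls to the router, and the algorithms of this section and the next make no other calls.

### 2.1. Algorithm.

Let $p(x)=f(x)/427$ for each site $x$.

1. For each site $x$, let $r_x$ be the least standard radius with $\mathit{value}(x,r_x)\ge p(x)/2$. If there is none, let $r_x=r_{\max}$.
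2. Scan the sites in nondecreasing order of $r_x$. Make $x$ a *leader* unless an earlier leader lies within distance $4r_x$ of $x$.
3. For each leader $c$, let $Q_c$ be the set of sites in $(c,r_c)$. For $z\in Q_c$, define
$$\mathit{regret}_c(z)=\max_{y\in Q_c}\mathit{value}(\mathit{isolated}(y,\{z\})).$$
4. For each leader $c$, choose $z_c\in Q_c$ to minimize $p(z)+\mathit{regret}_c(z)$. Output the set $Z$ of all the sites $z_c$.

### 2.2. Approximation ratio.

**THEOREM 2.1.** *For any service model with an $\alpha$-router and any configuration $X$,*

$$f(Z)+\mathit{cost}(Z)\le f(X)+427(6\alpha+1)\cdot \mathit{cost}(X).$$

*Proof.* Multiply the inequality of Lemma 2.6 below by $427$, and combine it with Lemma 2.2. ∎

The next two lemmas are all that the analysis needs to know about the service model. We prove them in section 2.3.

**LEMMA 2.2.** *Any two configurations $X$ and $Y$ satisfy*

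$$\mathit{cost}(Y)\le427\Big(\mathit{cost}(X)+\sum_{x\in X}\mathit{value}(\mathit{isolated}(x,Y))\Big).$$

**LEMMA 2.3.** *Pairwise disjoint standard balls that are uncovered by a configuration $X$ have total value at most $2\alpha\cdot\mathit{cost}(X)$.*

**LEMMA 2.4.** *The following statements hold.*

(i) *The balls $(c,2r_c)$ of the leaders are pairwise disjoint.*

(ii) *If $c$ is a leader and $x$ is a site in $(c,2r_c)$, then $r_x\ge r_c$.*

(iii) *Every site $x$ satisfies $\mathit{value}(\mathit{isolated}(x,Z))\le p(x)/2$.*

*Proof.* Distinct leaders satisfy $d(c,c')>4\max\{r_c,r_{c'}\}$, which gives (i).

Every site $x$ has a leader $c'$, possibly $x$ itself, with $r_{c'}\le r_x$ and $d(x,c')\le4r_x$. If (ii) fails, then $r_x\le r_c/2$, because radii are powers of two. Then $c'\ne c$ and $d(c,c')<4r_c$, a contradiction.

For (iii), note that $d(x,Z)\le d(x,z_{c'})<5r_x$. So $\mathit{isolated}(x,Z)$ has radius less than $r_x$, and the claim follows from step 1. ∎

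Fix a configuration $X$. For a leader $c$, let $X_c$ be the set of points of $X$ in $(c,2r_c)$. Let $u_c$ be the largest value of a standard ball that is uncovered by $X$ and whose points all lie in $(c,2r_c)$, or $0$ if there is no such ball.

**LEMMA 2.5.** *For any leader $c$ and any $z\in Q_c$, we have $\mathit{regret}_c(z)\le u_c+p(X_c\setminus\{z\})/2$.*

*Proof.* Let $(y,s)$ be a ball that attains the regret. We may assume that $s>0$. Since $15s\le d(y,z)<2r_c$, this ball lies in $(c,2r_c)$ and does not contain $z$. If it is uncovered, its value is at most $u_c$.

Otherwise it contains some $x\in X_c\setminus\{z\}$, and it is dominated by $(x,2s)$. By Lemma 2.4(ii), $2s<r_c\le r_x$. Hence $\mathit{value}(y,s)\le\mathit{value}(x,2s)<p(x)/2$. ∎

**LEMMA 2.6.** *We have*

$$p(Z)+\sum_{x\in X}\mathit{value}(\mathit{isolated}(x,Z))\le p(X)+6\alpha\cdot\mathit{cost}(X).$$

*Proof.* Write $v_x=\mathit{value}(\mathit{isolated}(x,Z))$. We claim that every leader $c$ satisfies

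$$p(z_c)+\sum_{x\in X_c}v_x\le p(X_c)+3u_c.\tag{2}$$

Suppose first that $X\cap Q_c=\emptyset$. Then $(c,r_c)$ is uncovered, so $r_c<r_{\max}$ and $p(c)\le2\,\mathit{value}(c,r_c)\le2u_c$. By step 4 and Lemma 2.5,

$$p(z_c)\le p(c)+\mathit{regret}_c(c)\le3u_c+p(X_c)/2.$$

Lemma 2.4(iii) now gives (2).

Suppose instead that some $x$ belongs to $X\cap Q_c$. Since $z_c\in Z$, we have $v_x\le\mathit{regret}_c(z_c)$. Therefore

$$p(z_c)+v_x\le p(x)+\mathit{regret}_c(x)\le p(x)+u_c+p(X_c\setminus\{x\})/2.$$

Applying Lemma 2.4(iii) to the other points of $X_c$ again gives (2).

Now sum (2) over the leaders, and apply Lemma 2.4(iii) to the points of $X$ that lie in no $X_c$. By Lemma 2.4(i), the sets $X_c$ are disjoint, and so are the balls that define the numbers $u_c$. Lemma 2.3 gives $\sum_cu_c\le2\alpha\cdot\mathit{cost}(X)$. ∎

### 2.3. Proofs of Lemmas 2.2 and 2.3.

By (S1) and (S2), $\mathit{cost}(D,A)$ is monotone and subadditive in $A$. An optimal network for $A$ may travel far from $A$. Nevertheless, the next lemma shows that its cost is determined, up to a constant factor, by the values of $D$ on $A$ alone. The proof cuts the network at a random threshold.

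**LEMMA 2.7.** *Let $D$ and $E$ be potentials, and let $K\ge1$. If $E\le KD$ on $A$, then $\mathit{cost}(E,A)\le7K\cdot\mathit{cost}(D,A)$.*

*Proof.* Let $N$ attain $\mathit{cost}(D,A)$. Choose $t$ uniformly from $[K,2K]$, and let

$$W_t=\{u\in U\mid E(u)\le tD(u)\}.$$

Then $A\subseteq W_t$, so $N/W_t$ serves $A$. It suffices to show that the image of each edge $e$ has expected $d_E$-length at most $7Kd_D(e)$.

The length of the image is at most the sum of $E(u)$ over the endpoints $u$ of $e$ that lie in $W_t$. Each such endpoint has $E(u)\le2KD(u)$. This settles the edges incident with $\bot$, and the edges $\{u,v\}$ with $d_D(u,v)=D(u)+D(v)$.

Now let $d_D(u,v)=d(u,v)=\ell$. The event that both endpoints lie in $W_t$ contributes at most $\ell$ to the expectation. The sets $W_t$ grow with $t$, so whenever exactly one endpoint lies in $W_t$, it is the same endpoint, say $u$. The image then has length $E(u)\le2KD(u)$, and we may assume that $D(u)>0$. For every such $t$,

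$$E(u)+\ell\ge E(v)>tD(v)\ge tD(u)-t\ell.$$

Hence $0\le tD(u)-E(u)<3K\ell$. These values of $t$ have probability at most $3\ell/D(u)$, so they contribute at most $6K\ell$. The total is at most $7K\ell$. ∎

The *support* of a potential is the set on which it is positive.

**LEMMA 2.8.** *If potentials $D_1,\dots,D_m$ have pairwise disjoint supports and each is pointwise at most the potential $D$, then $\sum_i\mathit{cost}(D_i)\le2\,\mathit{cost}(D)$.*

*Proof.* An edge $e$ has $d_{D_i}(e)>0$ only if one of its endpoints lies in the support of $D_i$. This holds for at most two indices $i$, and $d_{D_i}(e)\le d_D(e)$ for each of them. So it suffices to use an optimal network for $D$ in all $m$ instances. ∎

*Proof of Lemma 2.3.* The cones of the balls have disjoint supports. Each cone is at most $D_X$, because its ball is uncovered. Apply Lemma 2.8 and (1). ∎

*Proof of Lemma 2.2.* For $x\in X\setminus Y$, let $C_x$ be the cone of $\mathit{isolated}(x,Y)$. Consider a point $u$, and let $x$ be a nearest point of $X$ to $u$.

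If $x\in Y$, then $D_Y(u)\le D_X(u)$. Otherwise, let $s$ be the radius of $\mathit{isolated}(x,Y)$, so that $D_Y(u)\le d(u,x)+30s$. If $d(u,x)\ge s/2$, this is at most $61D_X(u)$. If $d(u,x)<s/2$, it is at most $61s/2\le61C_x(u)$.

Thus $U$ is the union of a set $A_0$ on which $D_Y\le61D_X$ and of sets $A_x$ on which $D_Y\le61C_x$. By subadditivity and Lemma 2.7,

$$\mathit{cost}(Y)\le\mathit{cost}(D_Y,A_0)+\sum_x\mathit{cost}(D_Y,A_x)\le427\Big(\mathit{cost}(X)+\sum_x\mathit{cost}(C_x)\Big).$$

The lemma follows from (1). ∎

## 3. Online placement.

Lemmas 2.2 and 2.3 reduce online placement to a question about balls, in which networks play no further part. The algorithm below answers that question for any assignment of nonnegative values to the standard balls. It uses two more definitions.

(i) A standard ball $(x,r)$ is *free* for a set $Z$ of sites if $d(x,Z)\ge15r$. Every standard ball is free for $\emptyset$.

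(ii) A *child* of a standard ball $(x,r)$ is a standard ball $(y,s)$ with $s\le r/2$ and $d(x,y)\le2r$.

### 3.1. Algorithm.

Start with $Z_0=\emptyset$. For $i=0,\dots,|S|-1$, do the following.

1. Begin a sequence $\sigma_i$ with a ball of largest value among those free for $Z_i$.
2. While the last ball of $\sigma_i$ has radius greater than $1/16$, append one of its children of largest value.
3. Let $z_i$ be the center of the last ball, and let $Z_{i+1}=Z_i\cup\{z_i\}$.

A child $(y,s)$ of $(x,r)$ satisfies $d(x,y)\le4(r-s)$. Summing along the sequence, we find that if $(x,r)$ equals or precedes $(y,s)$ in $\sigma_i$, then

$$d(x,y)\le4(r-s)\qquad\text{and}\qquad d(x,z_i)<4r.\tag{3}$$

Step 1 is always possible, because $(x,1/16)$ is free for $Z_i$ whenever the site $x$ is not in $Z_i$. Since the first ball of $\sigma_i$ is free, (3) shows that $z_i\notin Z_i$. The algorithm therefore orders the sites, and it runs in polynomial time.

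### 3.2. Competitive ratio.

**THEOREM 3.1.** *For any service model with an $\alpha$-router and any configuration $X$,*

$$\mathit{cost}(Z_{|X|})\le427(2\alpha+1)\cdot\mathit{cost}(X).$$

*Moreover, every service model has a $1281$-competitive ordering, whether or not it has an efficient router.*

*Proof.* Combine Lemmas 2.2 and 2.3 with Lemma 3.2 below. For the second statement, use the exact values $\mathit{cost}(C_B)$. ∎

**LEMMA 3.2.** *For any configuration $X$, there are pairwise disjoint standard balls, uncovered by $X$, whose total value is at least $\sum_{x\in X}\mathit{value}(\mathit{isolated}(x,Z_{|X|}))$.*

### 3.3. Proof of Lemma 3.2.

Let $k=|X|$. If $k=|S|$ the sum is zero, so assume that $k<|S|$. Let $\lambda$ be the largest value of a ball that is free for $Z_k$. Then $\mathit{value}(\mathit{isolated}(x,Z_k))\le\lambda$ for every site $x$.

A ball that is free for $Z_k$ is free for every $Z_i$ with $i<k$. So for $i<k$, the first ball of $\sigma_i$ has value at least $\lambda$. Let $\tau_i$ be the suffix of $\sigma_i$ that starts at its *last* ball of value at least $\lambda$.

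**LEMMA 3.3.** *If $i<j<k$, then every ball of $\tau_i$ is disjoint from every ball of $\tau_j$.*

*Proof.* Suppose that $(x,r)$ in $\tau_i$ meets $(y,s)$ in $\tau_j$. Let $(y',s')$ be the first ball of $\sigma_j$. By (3),

$$d(x,y')<r+s+4(s'-s)\le r+4s'.$$

The ball $(y',s')$ is free for $Z_j$, which contains $z_i$. Hence $15s'\le d(y',z_i)<5r+4s'$, and so $s'<r/2$. Radii are powers of two, so $s'\le r/4$, and then $d(x,y')<2r$.

Thus $(y',s')$ is a child of $(x,r)$, and its value is at least $\lambda$. It follows that $(x,r)$ has a successor in $\sigma_i$ of value at least $\lambda$. This contradicts the definition of $\tau_i$. ∎

**LEMMA 3.4.** *Let $i<k$, and suppose that a ball $(y,r)$ of $\tau_i$ contains a site $x\notin Z_k$. Then $(y,r)$ has a successor, and the value of that successor is at least $\mathit{value}(\mathit{isolated}(x,Z_k))$.*

*Proof.* By (3), $d(x,Z_k)\le d(x,z_i)<5r$. So $\mathit{isolated}(x,Z_k)$ is a standard ball of radius less than $r/3$, and it is a child of $(y,r)$. ∎

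We now match the indices $0,\dots,k-1$ with the points of $X$. If $\tau_i$ has a covered ball, match $i$ with a point $x$ of $X$ in its last covered ball. By Lemma 3.3, no point is matched twice. If $x\in Z_k$, then $x$ contributes nothing to the sum in Lemma 3.2. Otherwise, assign to $x$ the successor given by Lemma 3.4, which is uncovered.

Match the remaining indices with the remaining points in any way. To a point matched with such an index $i$, assign the first ball of $\tau_i$. This ball is uncovered and has value at least $\lambda$.

Each $x\in X\setminus Z_k$ now has an uncovered ball of value at least $\mathit{value}(\mathit{isolated}(x,Z_k))$. These balls come from different sequences $\tau_i$, so they are disjoint by Lemma 3.3. This proves Lemma 3.2. ∎

## 4. Cost as the mass of uncovered balls.

Given a finite family of balls with nonnegative masses, and a potential $D$, let $\Phi(D)$ be the total mass of the balls $(q,r)$ in the family with $D(q)\ge r$. In particular, $\Phi(D_X)$ is the total mass of the balls that are uncovered by $X$. In this section, centers need not be sites and no router is assumed.

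**THEOREM 4.1.** *For any service model and any $\delta\in(0,1]$, there is a finite family of balls with nonnegative masses such that*

$$\Phi(D)/224\le\mathit{cost}(D)\le896\,\Phi(D)$$

*for every potential $D$ with values in $\{0\}\cup[\delta,\Delta]$. In particular, these bounds hold for $D_X$ for every configuration $X$.*

*Proof.* The family is defined in section 4.2. The two bounds are Lemmas 4.4 and 4.5. ∎

A *scale* is a power of two in $[\delta/32,\Delta]$. For $A\subseteq U$, let $A^t=\{u\in U\mid d(u,A)\le t\}$. For a scale $r$, let $G_r(A)$ be $\mathit{cost}(D,A)$ for the constant potential $D\equiv r$. A *measure* is a nonnegative function on $U$, extended to subsets by summation.

### 4.1. A single scale.

The function $G_r$ is subadditive, and it may be very far from additive. It becomes nearly additive once we allow sets to be enlarged by distance $r$.

**LEMMA 4.2.** *For every scale $r$, there is a measure $\mu_r$ such that every $A\subseteq U$ satisfies*

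$$G_r(A)\le\mu_r(A^r)\qquad\text{and}\qquad\mu_r(A)\le4G_r(A^r).$$

*Proof.* Among the measures that satisfy the first inequality for all $A$, let $\mu_r$ have the least total mass. (This is a feasible linear program.) We fix $B\subseteq U$ and prove that $\mu_r(B)\le4G_r(B^r)$.

Let $N$ attain $G_r(B^r)$. For $u\in U$, let $m(u)$ be the total cost of the edges of $N$ at $u$, with lengths given by the constant potential $r$. Then $m(U)\le2G_r(B^r)$. We claim that

$$G_r(A)\le2m(A^r)\qquad\text{for all }A\subseteq B^r.\tag{4}$$

Choose $t$ uniformly from $[0,r]$. The network $N/A^t$ serves $A$. An edge with no endpoint in $A^r$ disappears. An edge incident with $\bot$, or with both endpoints in $A^t$, does not become longer. An edge $\{u,v\}\subseteq U$ has exactly one endpoint in $A^t$ with probability at most $\min\{1,d(u,v)/r\}$, and its image then has length $r$. This event contributes at most $\min\{r,d(u,v)\}$ to the expected length, which is at most the original length. So no expected length is more than doubled, and (4) follows.

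Obtain $\mu'$ from $\mu_r$ by deleting the mass on $B$ and adding $2m$. For any $A$, the set $(A\setminus B^r)^r$ is disjoint from $B$. Therefore

$$G_r(A)\le G_r(A\setminus B^r)+G_r(A\cap B^r)\le\mu_r(A^r\setminus B)+2m(A^r)=\mu'(A^r).$$

By minimality, $\mu'(U)\ge\mu_r(U)$. Hence $\mu_r(B)\le2m(U)\le4G_r(B^r)$. ∎

### 4.2. Combining the scales.

We cannot simply add the measures $\mu_r$, because the same cost may recur at many scales. Instead we keep $\mu_r$ only where it clearly outweighs what was kept before.

We process the scales in increasing order and create *tokens*. A token has a location, a scale, and a mass, and it is *active* until it is *retired*. At the start of stage $r$, let $a_r(q)$ be the total mass of the active tokens at $q$. The stage has three steps.

1. Choose $T_r\subseteq U$ to maximize $\mu_r(T)-2a_r(T^{3r})$.
2. Retire all active tokens located in $T_r^{3r}$.
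3. At each $q\in T_r$, create an active token of scale $r$ and mass $\mu_r(q)$.

Each token, retired or not, contributes one ball to our family. A token of scale $r$ at $q$ gives the ball $(q,12r)$, with the mass of the token. Let $\nu_r$ be the measure formed by the tokens of scale $r$, and let $\nu_{\le r}=\sum_{s\le r}\nu_s$.

**LEMMA 4.3.** *For every scale $r$ and every $B\subseteq U$, the following hold.*

(i) *$\mu_r(B)\le2\nu_{\le r}(B^{3r})$.*

(ii) *The tokens in $B$ that are retired at stage $r$ have total mass at most $\nu_r(B^{3r})/2$.*

*Proof.* Comparing $T_r$ with $T_r\cup B$ in step 1 gives $\mu_r(B\setminus T_r)\le2a_r(B^{3r})$. Since $\mu_r(B\cap T_r)=\nu_r(B)$, part (i) follows.

For (ii), compare $T_r$ with $T'=T_r\setminus B^{3r}$. The set $(T')^{3r}$ is contained in $T_r^{3r}$ and is disjoint from $B$. Hence

$$2a_r(B\cap T_r^{3r})\le2a_r(T_r^{3r})-2a_r((T')^{3r})\le\mu_r(T_r)-\mu_r(T')=\nu_r(B^{3r}).\qquad∎$$

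For the rest of this section, fix a potential $D$ with values in $\{0\}\cup[\delta,\Delta]$. Call a token of scale $r$ at $q$ *counted* if $D(q)\ge12r$. The counted tokens have total mass $\Phi(D)$.

**LEMMA 4.4.** *We have $\mathit{cost}(D)\le896\,\Phi(D)$.*

*Proof.* A point $u$ with $D(u)=0$ is served at no cost by $N/\{u\}$, for any $N$ that serves $U$. Every other point lies in $A_r=\{u\mid16r\le D(u)<32r\}$ for some scale $r$. By Lemma 2.7 with $K=32$, Lemma 4.2, and Lemma 4.3(i),

$$\mathit{cost}(D,A_r)\le224\,G_r(A_r)\le224\,\mu_r(A_r^r)\le448\,\nu_{\le r}(A_r^{4r}).$$

Every $q\in A_r^{4r}$ has $12r\le D(q)<36r$. So each token that appears on the right is counted, and it appears for at most two scales $r$. Sum over $r$ and use subadditivity. ∎

**LEMMA 4.5.** *We have $\Phi(D)\le224\,\mathit{cost}(D)$.*

*Proof.* Call a token at $q$ *replaced* if it is retired at a stage $r$ with $D(q)\ge15r$. Apply Lemma 4.3(ii) to $B=\{q\mid D(q)\ge15r\}$. Since $D\ge12r$ on $B^{3r}$, the mass replaced at stage $r$ is at most half the counted mass of scale $r$. Summing over $r$, we see that the counted tokens that are not replaced have total mass at least $\Phi(D)/2$.

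Divide these tokens into two classes. A token of scale $r$ at $q$ is *recent* if $D(q)<18r$, and *old* otherwise. It suffices to show that each class has mass at most $56\,\mathit{cost}(D)$.

Fix a class. Let $B_r$ be the set of locations of its tokens of scale $r$. When $B_r$ is nonempty, define the potential

$$D_r(u)=\max\{0,\,2r-d(u,B_r)\}.$$

Then $D_r\le D$, because $D\ge12r$ on $B_r$. Also $D_r\ge r$ on $B_r^r$. By Lemma 4.2 and Lemma 2.7 with $K=1$,

$$\nu_r(B_r)\le4G_r(B_r^r)\le28\,\mathit{cost}(D_r).$$

By Lemma 2.8, it remains only to show that the potentials $D_r$ have disjoint supports.

For the recent class, the support of $D_r$ lies in $\{u\mid10r<D(u)<20r\}$. These sets are disjoint for different scales.

For the old class, suppose that the supports of $D_s$ and $D_r$ meet, where $s<r$. Then there are points $q'\in B_s$ and $q\in B_r$ with $d(q,q')<2s+2r\le3r$. Since $q\in T_r$, the token of scale $s$ at $q'$ is retired at some stage $r'\le r$. But $D(q')\ge D(q)-3r\ge15r\ge15r'$. That token is therefore replaced, a contradiction. ∎

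## 5. Matroid constraints and cooperative caching.

Theorem 2.1 loses nothing on opening costs. This lets us enforce a matroid constraint on average by setting prices. We then round the resulting distribution. The rounding does not consult the service model, and Theorem 4.1 shows that it preserves the expected cost to within a constant factor.

**THEOREM 5.1.** *For any service model with an $\alpha$-router, a randomized polynomial-time algorithm for matroid location returns an independent configuration $Z$ such that every independent configuration $X$ satisfies*

$$\mathbb E[f(Z)+\mathit{cost}(Z)]\le O(\alpha^2)\cdot(f(X)+\mathit{cost}(X)).$$

*Proof.* Obtain $Y$ from Lemma 5.2 below, and obtain $Z$ from $Y$ by Lemma 5.3. The two have the same marginals, so $\mathbb E f(Z)=\mathbb E f(Y)$.

Let $\Phi$ be given by Theorem 4.1 with $\delta=1/20$. Applying Lemma 5.3 to each ball of the family gives $\mathbb E\,\Phi(D_Z/20)\le\mathbb E\,\Phi(D_Y)$. Since $d_D\le20\,d_{D/20}$ for every potential $D$,

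$$\mathbb E\,\mathit{cost}(Z)\le20\cdot896\cdot\mathbb E\,\Phi(D_Z/20)\le20\cdot896\cdot224\cdot\mathbb E\,\mathit{cost}(Y).$$

The bound of Lemma 5.2 completes the proof. ∎

Let $P$ be the convex hull of the incidence vectors of the independent sets. The *marginals* of a random configuration $Y$ are the numbers $y(x)=\Pr[x\in Y]$. The first lemma uses the ellipsoid method with approximate separation, as in Carr and Vempala [5].

**LEMMA 5.2.** *In polynomial time we can list the distribution of a random configuration $Y$ whose marginals lie in $P$, such that every independent configuration $X$ satisfies*

$$\mathbb E[f(Y)+\mathit{cost}(Y)/\alpha]\le2\big(f(X)+427(6\alpha+1)\,\mathit{cost}(X)\big).$$

*Proof.* Let $\beta$ be the least value of $f(X)+427(6\alpha+1)\,\mathit{cost}(X)$ over independent configurations. For any configuration $Y$, let $c(Y)$ be $f(Y)$ plus $1/\alpha$ times the cost returned by the router for $Y$. Then

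$$f(Y)+\mathit{cost}(Y)/\alpha\le c(Y)\le f(Y)+\mathit{cost}(Y).$$

Consider the linear program that minimizes $\mathbb E\,c(Y)$ over distributions with marginals in $P$. For prices $\pi\ge0$ on the sites, let $M(\pi)$ be the largest total price of an independent set. The dual program maximizes $t-M(\pi)$ subject to $\pi\ge0$ and

$$t\le c(Y)+\pi(Y)\qquad\text{for every configuration }Y.\tag{5}$$

For a target $\theta$, run the ellipsoid method on these constraints together with $t-M(\pi)\ge\theta$. The matroid greedy algorithm separates the last condition. At a point that satisfies it, run the algorithm of section 2 with opening costs $f+\pi$. By Theorem 2.1, the output $Y$ satisfies

$$c(Y)+\pi(Y)\le\beta+M(\pi).$$

If $\theta>\beta$, then $Y$ violates (5). So for every $\theta>\beta$, the ellipsoid method proves infeasibility using polynomially many configurations. By duality, the primal program restricted to those configurations has value less than $\theta$. We can solve that program in polynomial time [12].

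A binary search on $\theta$ now yields a distribution of value at most $\beta+\eta$, in time polynomial in the input size and $\log(1/\eta)$. The optimal values of the restricted programs have polynomial bit length, so we can take $\eta$ to be at most half of any positive such value. The value obtained is then at most $2\beta$. ∎

The second lemma is close to the lottery guarantees of Bajpai, Chakrabarty, Chekuri, and Negahbani [3], and it uses their rule of choosing representatives in order of fractional coverage. Laminar families were used for a similar purpose in [15].

**LEMMA 5.3.** *Given the distribution of a random configuration $Y$ whose marginals $y$ lie in $P$, we can sample in polynomial time an independent configuration $Z$ with the same marginals, such that for all $q\in U$ and $r>0$,*

$$\Pr[d(q,Z)\ge20r]\le\Pr[d(q,Y)\ge r].$$

*Proof.* Extend $y$ by zero to $U$, and let $B[q,\rho]=\{u\mid d(q,u)\le\rho\}$. Let $\rho$ increase through the powers of four, from $1/4$ to the first power that is at least $\Delta$.

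For each $\rho$, scan the points $q$ in nonincreasing order of $y(B[q,\rho])$. Select a point unless a point selected earlier in the scan lies within distance $3\rho$. For each selected point $c$, let $L(c,\rho)$ be the union of $B[c,\rho]$ and all sets from earlier values of $\rho$ that meet it.

By induction, $L(c,\rho)\subseteq B[c,2\rho]$, and all earlier sets have diameter at most $\rho$. The balls selected for $\rho$ are disjoint, and no earlier set meets two of them. Each maximal earlier set is therefore contained in one new set or disjoint from all of them. Hence the sets $L(c,\rho)$ form a laminar family.

The polytope of all $z\in P$ with

$$\lfloor y(L)\rfloor\le z(L)\le\lceil y(L)\rceil\qquad\text{for every }L\text{ in this family}$$

is the intersection of two integral generalized polymatroids, and so it is integral [9]. It contains $y$. We write $y$ as a convex combination of its vertices, which takes polynomial time [12], and we sample $Z$ accordingly. Then $Z$ is independent and has marginals $y$. Each set $L$ satisfies

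$$\Pr[Z\cap L=\emptyset]=\max\{0,1-y(L)\}.$$

The last set of the family is $U$, and $y(U)\ge1$, so $Z$ is nonempty.

For $r\le1/16$, the claim follows from the equality of marginals. For $r>\Delta$, its left side is zero. Otherwise, choose the power of four $\rho$ with $r\le\rho<4r$. Some selected point $c$ has $d(q,c)\le3\rho$ and $y(B[c,\rho])\ge y(B[q,\rho])$. If $Z$ meets $L(c,\rho)$, then $d(q,Z)\le5\rho<20r$. Therefore

$$\Pr[d(q,Z)\ge20r]\le\max\{0,1-y(B[q,\rho])\}\le\Pr[d(q,Y)>\rho]\le\Pr[d(q,Y)\ge r],$$

where the middle step is the union bound. ∎

Mettu and Plaxton [22] asked whether their greedy method extends to cooperative caching in arbitrary metrics. Theorem 5.1 gives such an extension, with the help of linear programming, and it also permits shared delivery.

Suppose that each site is a cache that can hold a given number of unit-size objects. Each object has its own service model; for example, it may be delivered along multicast trees or over a buy-at-bulk network. An object that is stored nowhere is fetched from a server at a fixed distance $\Lambda\ge\Delta$ from every point. The cost of a placement is the sum of the delivery costs of the objects.

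**COROLLARY 5.4.** *If the service model of every object has an $\alpha$-router, then a randomized polynomial-time algorithm finds a placement that respects all cache capacities and has expected cost $O(\alpha^2)$ times the optimum.*

*Proof.* We may assume that some cache has positive capacity. Take one copy of $(U,d)$ for each object, and put points of different copies at distance $\Lambda$. Say that a network serves $A$ if it is a sum of networks, one on each copy together with $\bot$, each of which serves the part of $A$ in its copy.

This relation is a service model, and routing each copy separately gives an $\alpha$-router. A configuration describes a nonempty placement and has the same cost as that placement. The cache capacities define a partition matroid. Apply Theorem 5.1. ∎

## 6. Concluding remarks.

Our constants are large, and we have not tried to reduce them. Where a constant ratio was already known for a particular model, the earlier algorithm is better.

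Our guarantees for a configuration together with its network are $O(\alpha^2)$ for facility location and online placement, and $O(\alpha^3)$ for matroid location. We do not know whether a black-box reduction can achieve $O(\alpha)$. A related question is whether the balls of Theorem 4.1 can be computed approximately from a router.

Condition (S2) and the use of a single sink exclude capacities at the facilities. Lemma 2.7 uses the fact that cost is linear in edge length, so our results do not cover networks that pay for squared lengths. It would be interesting to know how far the reduction extends in these two directions.
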